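\documentclass[number,3p,preprint]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{Subcubic exact formulations for random and smoothed clique partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The standard 0-1 formulation of the clique partitioning problem on $n$ vertices has about $n^3/2$ transitivity constraints. For uniformly random $\pm1$ weights, the known reduction rules keep at least a quarter of them.
We prove that, with high probability, $n^{17/6+o(1)}$ constraints preserve the whole set of optimal solutions, and that a simple constraint generation procedure never needs more.
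The same holds after random sign flips in any $\pm1$ instance whose negative cliques have bounded size.
For independent, identically distributed bounded weights of both signs, the number of constraints needed is $n^{2+o(1)}$ if the mean is positive, between $n^{5/2-o(1)}$ and $n^{17/6+o(1)}$ if it is zero, and $n^{3-o(1)}$ if it is negative.
In the worst case over nonzero weights, it is $(1/3+o(1))n^3$.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

\subsection{Clique partitioning problem}

An instance of the clique partitioning problem (\texttt{CPP}) is a complete graph $(V,E)$ on $n$ vertices with weights $w:E\to\mathbb{R}$. The task is to divide $V$ into any number of clusters so as to maximize the weight inside the clusters. Correlation clustering~\cite{BBC} is the case of $\pm1$ weights. Exact methods usually start from the formulation of Gr\"otschel and Wakabayashi~\cite{GW}:
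\begin{align*}
\begin{array}{llll}
\text{(P)}: &\text{max.} &\displaystyle \sum_{\{i,j\}\in E} w_{ij}x_{ij}\\[3ex]
&\text{s. t.} &x_{ij}+x_{jk}\le 1+x_{ik} &\text{for all distinct $i,j,k\in V$}\\
& &x_{ij}\in\{0,1\} &\text{for all $\{i,j\}\in E$}.
\end{array}
\end{align*}
We denote the displayed transitivity constraint by $[i,j,k]$. Each triple of vertices carries three such constraints.

For a set $H$ of transitivity constraints, let $(\mathrm{P}_H)$ be the 0-1 program that keeps only those in $H$. We call $H$ \emph{exact} if $(\mathrm{P}_H)$ and (P) have the same optimal solutions. Let $\tau(w)$ be the minimum size of an exact set.

\subsection{Motivation}

There are two established ways to cope with the cubic size of (P). The first, which goes back to~\cite{GW}, adds constraints only when they are violated. For the linear relaxation, a basis shows that $\binom n2$ suitable constraints determine the optimal value; see~\cite{SAS} for a recent discussion. This argument does not apply to the integer program.

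The second deletes constraints by inspecting the weights. Dinh and Thai~\cite{DT} introduced it for modularity maximization. Miyauchi and Sukegawa~\cite{MS} proved that $[i,j,k]$ can be deleted when $w_{ij}$ and $w_{jk}$ are both negative, and further reductions appear in~\cite{MSS,KWSY}. Recently, Sukegawa~\cite{Suk} proved that $[i,j,k]$ can be deleted whenever $w_{ij}+w_{jk}<0$. On uniformly random $\pm1$ weights, with ties broken by perturbation, the rules of~\cite{MSS}, \cite{KWSY} and~\cite{Suk} keep about $75\%$, $50\%$ and $25\%$ of the constraints. The condition $w_{ij}+w_{jk}-w_{ik}\ge0$ suggested in~\cite{Suk} would keep $50\%$.

All these formulations remain cubic on such instances. Sukegawa~\cite{Suk} asks whether redundancy can be derived from global properties of an instance, and whether a small formulation exists when many weights are positive. Behind both questions lies a more basic one: how large is $\tau(w)$?

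\subsection{Our contribution}

Our main result is that $\tau(w)$ is polynomially smaller than $n^3$ for a broad class of noisy instances. Let the weights $w_e\in[-1,1]$ be independent random variables with means $\mu_e$, and put $m=\max_e|\mu_e|$. For fixed constants $\sigma>0$ and $r\ge2$, we consider the following assumptions.
\begin{itemize}
\item[(A1)] Every weight has variance at least $\sigma^2$.
\item[(A2)] Every set of $r$ vertices contains an edge $e$ with $\mu_e\ge m/r$.
\end{itemize}
Assumption (A2) holds if all means are zero. Both assumptions hold for the Random, Sparse and Structured instances of~\cite{Suk}. They also hold if we take any $\pm1$ instance without $r$ pairwise negative vertices and flip each sign independently with a fixed probability in $(0,1/2]$. We write \emph{w.h.p.} for ``with probability tending to $1$ as $n\to\infty$''.

\begin{theorem}\label{main}
Under (A1) and (A2), w.h.p.
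\[
\tau(w)=O\bigl(n^{17/6}\log^{23}n\bigr).
\]
Moreover, w.h.p.\ the constraint generation procedure of Section~\ref{strategy} solves (P) without ever exceeding this number of constraints.
\end{theorem}

The criterion behind the theorem is global. It depends on how much the optimal value falls when a vertex is isolated. With a slightly larger exponent, the rule for choosing violated constraints becomes irrelevant.

\begin{theorem}\label{anyrule}
Under (A1) and (A2), there is a random set $H_0$ of constraints, independent of $w$, for which the following holds w.h.p. The size of $H_0$ is $O(n^{23/8})$, and the feasible solutions of $(\mathrm{P}_{H_0})$ whose value is at least the optimal value of (P) violate only $o(n^{23/8})$ distinct constraints altogether.
\end{theorem}

When the clusters are pronounced, no constraint generation is needed.

\begin{theorem}\label{planted}
Fix $\gamma>0$. Suppose that $V$ is partitioned into classes of size at least $\gamma n$, with $\mu_e\ge\gamma$ inside classes and $\mu_e\le-\gamma$ between classes. Select each triple independently with probability $(\ln n)^3/n$. Then w.h.p.\ the $O(n^2\log^3n)$ constraints on the selected triples form an exact set.
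\end{theorem}

Together with lower bounds, these results give three regimes.

\begin{theorem}\label{phases}
Let the weights be drawn independently from a fixed distribution on $[-1,1]$ that has mean $\mu$ and takes both positive and negative values with positive probability. Then w.h.p.
\[
\begin{array}{ll}
\tau(w)=n^{2+o(1)} &\text{if }\mu>0,\\[0.5ex]
n^{5/2-o(1)}\le\tau(w)\le n^{17/6+o(1)} &\text{if }\mu=0,\\[0.5ex]
\tau(w)=n^{3-o(1)} &\text{if }\mu<0.
\end{array}
\]
\end{theorem}

Thus the instances with mostly negative weights, on which the earlier rules delete the most, are the ones that need the most constraints. Finally, we determine the worst case.

\begin{theorem}\label{worst}
If no weight is zero, then $\tau(w)\le2\binom n3$. Conversely, for every $\varepsilon>0$ and all sufficiently large $n$, some instance with no zero weight and at most $\varepsilon n^2$ negative weights has $\tau(w)\ge(1/3-\varepsilon)n^3$.
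\end{theorem}

Hence no rule, local or global, can always delete substantially more than a third of the constraints, even when almost all weights are positive. All our lower bounds remain valid if $H$ is only required to preserve the optimal value.

Our proofs borrow several ideas. Pivoting is due to Ailon, Charikar and Newman~\cite{ACN}. Combining a random sample of constraints with violated constraints is the approach of Clarkson~\cite{Cla}. The union bound in Claim~\ref{sample} is in the style of Linial and Meshulam~\cite{LM}, and Claim~\ref{dense} adapts a discrepancy argument; compare Bollob\'as and Scott~\cite{BS}. Claim~\ref{margin} is related to the isolation arguments of Beier and V\"ocking~\cite{BV} and to Russo's formula~\cite{Rus}.

Section~\ref{pre} collects basic facts, and Section~\ref{proof} proves Theorem~\ref{main}. Section~\ref{others} proves the other theorems. Open questions are listed in Section~\ref{conc}.

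\section{Preliminaries}\label{pre}

Throughout, $\ell=\ln n$ and $n$ is sufficiently large. Implicit constants depend only on the fixed parameters of the model. We use the standard Chernoff and Hoeffding bounds, which also hold for sampling without replacement~\cite{Hoe}.

We identify a 0-1 vector with its edge set $X\subseteq E$, and write $w(X)$ and $\mu(X)$ for the sums of $w_e$ and $\mu_e$ over $X$. For $S\subseteq V$, let $E(S)$ be the set of edges inside $S$, and put $X[S]=X\cap E(S)$ and $w[S]=w(E(S))$. For disjoint vertex sets $A$ and $B$, let $w(A,B)$ be the total weight between them. A \emph{clique partitioning of $S$} is the set of edges inside the clusters of a partition of $S$. The maximum weight of such a set is denoted by $\opt(S)$.

A triple is \emph{bad} for $X$ if exactly two of its edges lie in $X$, that is, if $X$ violates one of its constraints. For $X\subseteq E(S)$, let $b(X)$ be the number of bad triples, and let $b_v$ be the number that contain $v$. Let $d(X)$ be the minimum of $|X\triangle P|$ over the clique partitionings $P$ of $S$. We write $N[v]$ for the closed neighborhood of $v$ in $X$. \emph{Pivoting at $v$} adds all missing edges inside $N[v]$ and deletes all edges leaving $N[v]$.

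\begin{observation}\label{pivot}
Let $X\subseteq E(S)$.
\begin{itemize}
\item[(a)] Pivoting at $v$ changes exactly the $b_v$ edges $\{i,j\}$ for which $\{v,i,j\}$ is bad. In particular, if $b_v=0$, then the component of $v$ is a clique.
\item[(b)] A satisfied constraint remains satisfied after pivoting.
\item[(c)] If $X\neq\emptyset$, then some $v\in S$ has $b_v\le \frac{3b(X)}{2|X|}\,|N[v]|$.
\end{itemize}
\end{observation}
\begin{proof}
Part (a) follows from the definitions. After pivoting, $N[v]$ is a clique component and the rest of the graph is unchanged, which gives (b). For (c), note that $\sum_vb_v=3b(X)$ and $\sum_v|N[v]|\ge2|X|$.
\end{proof}

A \emph{peeling step} pivots $X[S]$ at a vertex $v$ given by (c), sets the cluster $N[v]$ aside, and replaces $S$ by $S\setminus N[v]$. Over any sequence of peeling steps,
\begin{equation}\label{harm}
\sum\frac{|N[v]|}{|S|}\le\sum_{j=1}^n\frac1j\le2\ell .
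\end{equation}

Under (A1), put $a=\sigma^2/8$ and call an edge $e$ \emph{low} if $w_e\le\mu_e-a$. Since $|w_e-\mu_e|\le2$, we have
\[
2a\le\tfrac12\Ex|w_e-\mu_e|=\Ex(\mu_e-w_e)^+\le a+2\Pr[e\text{ is low}].
\]
So each edge is low with probability at least $a/2$.

\begin{observation}\label{conc-w}
With probability $1-O(1/n)$, property (W1) below holds. Under (A1), the same is true of (W2).
\begin{itemize}
\item[(W1)] For every $S\subseteq V$ and every clique partitioning $P$ of $S$, we have $|w(P)-\mu(P)|\le3\sqrt{|P||S|\ell}$.
\item[(W2)] For every $B\subseteq V$ with $|B|\ge3\ell^2$, all but at most $\ell^2$ vertices of $V$ have at least $a|B|/8$ low edges to $B$.
\end{itemize}
\end{observation}
\begin{proof}
There are at most $n^{2s}$ pairs $(S,P)$ with $|S|=s$. By Hoeffding's bound, each violates (W1) with probability at most $2n^{-9s/2}$.

If (W2) fails for $B$, then some set $A$ of $\lceil\ell^2\rceil$ vertices has fewer than $a|A||B|/8$ low edges to $B\setminus A$. For fixed $A$ and $B$, the expected number is at least $a|A||B|/4$, so this has probability at most $\exp(-a\ell^2|B|/32)$. There are at most $n^{2|B|}$ pairs $(A,B)$ with a given value of $|B|$. Union bounds prove both statements.
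\end{proof}

\section{Proof of Theorem~\ref{main}}\label{proof}

\subsection{Strategy}\label{strategy}

Put
\[
p=n^{-1/6},\qquad L=\ell^{10}/p^2 .
\]
Give each triple $T$ a uniformly random \emph{label} $\xi_T\in(0,1)$, and choose a uniformly random set $Z$ of $\lceil pn\rceil$ vertices. These choices are independent of one another and of $w$. Let $H_0$ consist of all constraints on the triples that have label less than $p$ or meet $Z$. W.h.p.\ $|H_0|=O(pn^3)$. The procedure is as follows.

\begin{enumerate}
\item Set $H=H_0$.
\item Find an optimal solution $X$ of $(\mathrm{P}_H)$. If $X$ has no bad triple, return $X$.
\item Call a vertex \emph{light} if its degree in $X$ is at most $L$. If some bad triple consists of light vertices, choose the one with the smallest label among these. Otherwise, choose any bad triple. Add its three constraints to $H$ and go to Step~2.
\end{enumerate}

No triple is chosen twice, so the procedure terminates. Since $(\mathrm{P}_H)$ is a relaxation of (P), every $X$ found in Step~2 satisfies $w(X)\ge\opt(V)$, and the returned solution is optimal for (P). If Step~2 selects an optimal solution with a bad triple whenever one exists, then the final set $H$ is exact. Theorem~\ref{main} therefore follows from the next proposition.

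\begin{proposition}\label{prop}
W.h.p.\ there is a family $\mathcal T$ of $O(n^{17/6}\ell^{23})$ triples with the following property. If $X$ is feasible for $(\mathrm{P}_{H_0})$ and $w(X)\ge\opt(V)$, then every triple that Step~3 can choose belongs to $\mathcal T$.
\end{proposition}

The idea is that a solution satisfying $H_0$ can gain at most about $p^{-3}$ by violating other constraints. Moreover, it can do so only in components that avoid $Z$. Most vertices lose more than the available gain by lying in such a component, or by having small degree.

\subsection{Outline}

We state four claims, whose proofs are deferred to Section~\ref{claims}. Call $X$ \emph{$\theta$-clean} if none of its bad triples has label less than $\theta$. This property passes to $X[S]$ for every $S$. The first claim concerns only the labels.

\begin{claim}\label{sample}
W.h.p., for all $\theta\in(0,1]$, all $S\subseteq V$ and all $\theta$-clean $X\subseteq E(S)$,
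\[
d(X)\le49\ell^2|S|/\theta\qquad\text{and}\qquad b(X)\le200\ell^3|S|/\theta^2 .
\]
\end{claim}

The second concerns only the weights.

\begin{claim}\label{dense}
Assume (A2), (W1) and (W2). Let $S\subseteq V$ have size $s\ge\ell^3$.
\begin{itemize}
\item[(a)] We have $\opt(S)=\Omega\bigl((ms^2+s^{3/2}\ell^{1/2})/\ell^2\bigr)$.
\item[(b)] Every clique partitioning $P$ of $S$ with $|P|\le2s^2/\ell^5$ has $w(P)\le\opt(S)/2$.
\item[(c)] Every optimal partition of $V$ has $O(\ell^6)$ clusters.
\end{itemize}
\end{claim}

Together, they confine almost all of the gain of a $p$-clean solution to a few vertices of small degree.

\begin{claim}\label{repair}
Assume the conclusions of Claims~\ref{sample} and~\ref{dense}. Let $p\in(0,1]$ be arbitrary and $L=\ell^{10}/p^2$. For every $R\subseteq V$ and every $p$-clean $X\subseteq E(R)$, there is a set $S\subseteq R$ of at most $L/2$ vertices, each of degree at most $L-1$ in $X$, such that
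\[
w(X)\le\opt(R)+L/2+d(X[S]).
\]
\end{claim}

The \emph{margin} of a vertex $v$ with respect to a set $Z$ is
\[
g_Z(v)=\opt(V)-\max\{w(P)\mid P\text{ is a clique partitioning of $V$ with no edge from $v$ to $Z\setminus\{v\}$}\}.
\]
In particular, $g_V(v)=\opt(V)-\opt(V\setminus\{v\})$. The last claim says that small margins are rare.

\begin{claim}\label{margin}
Assume (A1) and (A2). Let $Z$ be a uniformly random set of $z$ vertices, independent of $w$, where $n^{5/6}\le z\le n$. Then w.h.p., for all $t\ge1$,
\[
|\{v\in V\mid g_Z(v)\le t\}|\le t\ell^9n/\sqrt z .
\]
\end{claim}

We now prove Proposition~\ref{prop}. Assume the conclusions of all four claims, with Claim~\ref{margin} applied both to $V$ and to the set $Z$ of the procedure. Let $\mathcal T=\mathcal T_1\cup\mathcal T_2$, where
\begin{align*}
\mathcal T_1&=\{T\mid \xi_T\,g_V(v)\le\ell^3L\text{ for all }v\in T\},\\
\mathcal T_2&=\{T\mid g_Z(v)\le L\text{ for all }v\in T\}.
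\end{align*}
Let $X$ be feasible for $(\mathrm{P}_{H_0})$ with $w(X)\ge\opt(V)$, and let $T$ be a triple chosen in Step~3. Note that $X$ is $p$-clean.

\paragraph{Case 1}
Suppose that $T$ consists of light vertices. Take $v\in T$, put $R=V\setminus\{v\}$, and apply Claim~\ref{repair} to $X[R]$. The vertices of the resulting set $S$ are light in $X$. By the choice of $T$, the set $X[S]$ is $\xi_T$-clean, so Claim~\ref{sample} gives $d(X[S])\le25\ell^2L/\xi_T$. Since $v$ is light,
\[
\opt(V)-L\le w(X[R])\le\opt(R)+L/2+25\ell^2L/\xi_T .
\]
Hence $g_V(v)\le\ell^3L/\xi_T$ for each $v\in T$, and $T\in\mathcal T_1$.

\paragraph{Case 2}
Suppose that no bad triple consists of light vertices. Let $R$ be the vertex set of the component of $X$ containing $T$. No vertex of $Z$ lies in a bad triple, so $R\cap Z=\emptyset$ by Observation~\ref{pivot}(a). Apply Claim~\ref{repair} to $X[R]$ and to $X[V\setminus R]$. In both applications $S$ consists of light vertices, and hence $d(X[S])=0$. It follows that
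\[
\opt(V)\le w(X)\le\opt(R)+\opt(V\setminus R)+L .
\]
The union of optimal clique partitionings of $R$ and $V\setminus R$ has no edge from $R$ to $Z$. Thus $g_Z(v)\le L$ for every $v\in R$, and $T\in\mathcal T_2$.

\medskip
It remains to count. By Claim~\ref{margin},
\[
|\mathcal T_2|\le\bigl(L\ell^9n^{7/12}\bigr)^3=n^{11/4}\ell^{57}=o(n^{17/6}).
\]
For $\mathcal T_1$, fix weights for which Claim~\ref{margin} holds with the set $V$, and take probabilities over the labels alone. Order the vertices so that $g_V(v_1)\le\dots\le g_V(v_n)$, and put $t_j=\max\{1,g_V(v_j)\}$. Then $j\le t_j\ell^9\sqrt n$. A triple whose last vertex is $v_j$ lies in $\mathcal T_1$ with probability at most $\ell^3L/t_j\le\ell^{12}L\sqrt n/j$. Therefore
\[
\Ex|\mathcal T_1|\le\sum_{j=1}^nj^2\cdot\frac{\ell^{12}L\sqrt n}{j}\le\ell^{12}Ln^{5/2}=n^{17/6}\ell^{22}.
\]
By Markov's inequality, $|\mathcal T_1|\le n^{17/6}\ell^{23}$ w.h.p. This proves Proposition~\ref{prop} and Theorem~\ref{main}.

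\subsection{Proof of the claims}\label{claims}

\subsubsection{Claim~\ref{sample}}

A pair $(S,X)$ with $|S|=s\ge1$ and $d(X)=d$ is determined by $S$, a clique partitioning of $S$, and $d$ edges. Hence there are at most $n^{2(s+d)}$ such pairs. For a fixed pair with $b(X)>0$, the probability that all bad triples have label greater than $4\ell(s+d)/b(X)$ is at most $n^{-4(s+d)}$. By a union bound, w.h.p.\ every $\theta$-clean $X\subseteq E(S)$, for every $\theta$, satisfies
\begin{equation}\label{bd}
\theta\,b(X)\le4\ell\bigl(s+d(X)\bigr).
\end{equation}

Put $D=48\ell^2/\theta$. Perform peeling steps while the remaining graph has average degree greater than $D$, and then delete its edges. The result is a clique partitioning. A step on a current vertex set $S'$ changes at most $3b(X)|N[v]|/(D|S'|)$ edges. By \eqref{harm} and \eqref{bd},
\[
d(X)\le\frac{Ds}2+\frac{6\ell\,b(X)}D\le\frac{Ds}2+\frac{s+d(X)}2 .
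\]
Thus $d(X)\le(D+1)s\le49\ell^2s/\theta$. Substituting this into \eqref{bd} gives the bound on $b(X)$.

\subsubsection{Claim~\ref{dense}}

Put $M=ms^2+s^{3/2}\ell^{1/2}$, and let $K$ be a sufficiently large constant. We prove (a) in two cases.

\paragraph{Case 1}
Suppose that $ms^2\ge Ks^{3/2}\ell^{1/2}$. Call $e$ \emph{weak} if $\mu_e<m/r$. Start with $B=S$. While some vertex of $B$ has more than $|B|/(8r)$ weak neighbors in $B$, replace $B$ by the set of those neighbors. The chosen vertices form a clique of weak edges, so by (A2) there are fewer than $r$ replacements. The final set has $|B|\ge(8r)^{-r}s$ and spans at most $|B|^2/(16r)$ weak edges. Hence
\[
\mu(E(B))\ge\frac mr\binom{|B|}2-2m\cdot\frac{|B|^2}{16r}\ge\frac{m|B|^2}{8r}.
\]
By (W1), $w[B]\ge\mu(E(B))-3s^{3/2}\ell^{1/2}$. For $K$ large enough, this is $\Omega(M)$.

\paragraph{Case 2}
Suppose that $ms^2<Ks^{3/2}\ell^{1/2}$, and put $\lambda=(K+3)\ell^{1/2}$. By (W1), $|w[A]|\le\lambda s^{3/2}$ for every $A\subseteq S$. Also $m\le K/\ell\le a/2$, so low edges have $|w_e|\ge a/2$. Split $S$ into two parts $B$ and $B'$ whose sizes differ by at most one. Then
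\[
|w(B,B')|=|w[S]-w[B]-w[B']|\le3\lambda s^{3/2}.
\]

Let $I\subseteq B$ contain each vertex independently with probability $\eta$, where $\eta=\Theta(1/\ell)$ is fixed below. In the rest of this case, $w$ is fixed and expectations refer to the sampling of vertices. For $v\in B'$, put $W_v=w(\{v\},I)$, and let $\nu_v$ be its variance. By (W2), all but $\ell^2$ of these vertices have $\nu_v=\Omega(\eta s)$, and in particular $\nu_v\ge1$. For such a vertex, the fourth central moment of $W_v$ is at most $\nu_v+3\nu_v^2\le4\nu_v^2$. H\"older's inequality gives
\[
2\,\Ex|W_v|\ge\Ex|W_v-\Ex W_v|\ge\sqrt{\nu_v}/2 .
\]
Let $J=\{v\in B'\mid W_v>0\}$. For a constant $c>0$ that does not depend on $\eta$, we obtain
\[
\Ex\,w(I,J)=\frac12\sum_{v\in B'}\bigl(\Ex|W_v|+\Ex W_v\bigr)\ge c\sqrt\eta\,s^{3/2}+\frac\eta2\,w(B,B').
\]
Let $J'\subseteq J$ contain each vertex independently with probability $\eta$. Then
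\[
\opt(S)\ge\Ex\,w[I\cup J']=\eta^2w[B]+\eta\,\Ex\,w(I,J)+\eta^2\,\Ex\,w[J]\ge\bigl(c\eta^{3/2}-4\lambda\eta^2\bigr)s^{3/2}.
\]
Choosing $\sqrt\eta=c/(8\lambda)$ yields $\opt(S)=\Omega(s^{3/2}/\ell^{3/2})=\Omega(M/\ell^2)$. This proves (a).

\medskip
For $P$ as in (b), property (W1) gives
\[
w(P)\le2ms^2/\ell^5+3\sqrt{2s^3/\ell^4}\le5M/\ell^{5/2},
\]
so (b) follows from (a).

For (c), let $P$ be an optimal clique partitioning of $V$. For $t\ge1$, let $S$ now be the union of its clusters of size at most $t$. Then $w(P[S])=\opt(S)$ and $|P[S]|\le t|S|/2$. If $|S|>t\ell^5$, this contradicts (a) and (b). Hence at most $2\ell^5$ clusters have size in $(t/2,t]$. Summing over $t=1,2,4,\dots$ proves (c).

\subsubsection{Claim~\ref{repair}}

Start with $S=R$. Perform peeling steps as long as $|S|>L/2$ and $|X[S]|>|S|^2/\ell^5$. By Claim~\ref{sample} applied to $X[S]$, a step changes at most
\[
\frac{3\cdot200\ell^3|S|/p^2}{2|S|^2/\ell^5}\,|N[v]|=\frac{300\ell^8}{p^2}\cdot\frac{|N[v]|}{|S|}
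\]
edges. By \eqref{harm}, the total number of changes is at most $600\ell^9/p^2\le L/2$. Let $S$ be the final set and $s=|S|$. The clusters set aside form a clique partitioning $P'$ of $R\setminus S$, and
\begin{equation}\label{peel}
w(X)\le w(P')+w(X[S])+L/2\le\opt(R)+L/2+\bigl(w(X[S])-\opt(S)\bigr).
\end{equation}

Suppose that $s\le L/2$. Every edge of $X$ between $S$ and $R\setminus S$ was changed, so the vertices of $S$ have degree at most $s-1+L/2\le L-1$ in $X$. Since $w(X[S])\le\opt(S)+d(X[S])$, the claim follows from \eqref{peel}.

Suppose instead that $s>L/2$. Then $|X[S]|\le s^2/\ell^5$ and $1/p<\sqrt{2s}/\ell^5$. Claim~\ref{sample} gives $d(X[S])\le70s^{3/2}/\ell^3$. This is at most $s^2/\ell^5$ because $s>\ell^{10}/2$, and at most $\opt(S)/2$ by Claim~\ref{dense}(a). A clique partitioning of $S$ nearest to $X[S]$ therefore has at most $2s^2/\ell^5$ edges. By Claim~\ref{dense}(b), its weight is at most $\opt(S)/2$. Hence $w(X[S])\le\opt(S)$, and \eqref{peel} proves the claim with the empty set in place of $S$.

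\subsubsection{Claim~\ref{margin}}

Let $P^*$ be the first optimal clique partitioning of $V$ in some fixed order; it depends only on $w$. Let $Q_v$ be the number of low edges of $P^*$ from $v$ to $Z\setminus\{v\}$. Fix $t\ge1$ and put $\beta=6t\ell\sqrt z/a^2$. We first show that, for every fixed $Z$ and $v$,
\begin{equation}\label{transfer}
\Pr[g_Z(v)\le t]\le6\Pr[Q_v\le\beta]+3/n .
\end{equation}

Define $\psi(w)=\exp(-g_Z(v)/t)\in(0,1]$. Let $e$ be an edge from $v$ to $Z\setminus\{v\}$. Obtain $w'$ from $w$ by resampling $w_e$ independently, and put $\delta=w'_e-w_e$. Since $(w,w')$ and $(w',w)$ have the same distribution,
\begin{equation}\label{cov}
\Ex\bigl[(\mu_e-w_e)\psi(w)\bigr]=\Ex\bigl[\delta\,\psi(w)\bigr]=\Ex\bigl[\delta^+\bigl(\psi(w)-\psi(w')\bigr)\bigr].
\end{equation}
The maximum subtracted in the definition of $g_Z(v)$ does not depend on $w_e$. Thus $g_Z(v)$ is nondecreasing in $w_e$, and the last integrand in \eqref{cov} is nonnegative.

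If $e\in P^*$ and $\delta>0$, then passing to $w'$ raises $g_Z(v)$ by at least $\delta$. As $\delta/t\le2$,
\[
\psi(w)-\psi(w')\ge\psi(w)\bigl(1-\exp(-\delta/t)\bigr)\ge\psi(w)\,\delta/(3t).
\]
If $e$ is also low, then Jensen's inequality gives $\Ex[(\delta^+)^2\mid w]\ge(\mu_e-w_e)^2\ge a^2$. Let $Y$ be the sum of $\mu_e-w_e$ over all edges $e$ from $v$ to $Z\setminus\{v\}$. Summing \eqref{cov} over these edges gives
\[
\frac{a^2}{3t}\,\Ex[Q_v\psi]\le\Ex[Y\psi]\le\ell\sqrt z\,\Ex\psi+2n\Pr\bigl[Y>\ell\sqrt z\bigr]\le\ell\sqrt z\,\bigl(\Ex\psi+1/n\bigr),
\]
where we used Hoeffding's bound $\Pr[Y>\ell\sqrt z]\le\exp(-\ell^2/2)$. Consequently,
\[
\Ex\psi\le\Pr[Q_v\le\beta]+\frac{\Ex[Q_v\psi]}\beta\le\Pr[Q_v\le\beta]+\frac12\bigl(\Ex\psi+1/n\bigr).
\]
Since $\Pr[g_Z(v)\le t]\le3\,\Ex\psi$, this proves \eqref{transfer}.

Now let $Z$ be random, and put $s_0=20\beta n/(az)$. With probability $1-O(1/n)$, properties (W1) and (W2) hold and every cluster $C$ of $P^*$ with $|C|\ge s_0$ satisfies $|C\cap Z|\ge10\beta/a$. The last statement follows from the Chernoff bound, because $Z$ is independent of $P^*$ and $\beta\ge\sqrt z$.

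On this event, (W2) with $B=C\cap Z$ shows that all but $\ell^2$ vertices of such a cluster have $Q_v>\beta$. By Claim~\ref{dense}(c), at most $O(\ell^6)(s_0+\ell^2)$ vertices have $Q_v\le\beta$. Averaging \eqref{transfer} over $Z$ and summing over $v$, we obtain
\[
\Ex|\{v\mid g_Z(v)\le t\}|=O\bigl(t\ell^7n/\sqrt z\bigr).
\]
By Markov's inequality, this set has more than $t\ell^9n/(2\sqrt z)$ elements with probability $O(\ell^{-2})$. A union bound over the powers of two $t\le2n$, together with monotonicity in $t$, proves the claim for $1\le t\le n$. For $t>n$ it is trivial.

\section{Proofs of Theorems~\ref{anyrule}--\ref{worst}}\label{others}

\subsection{Theorem~\ref{anyrule}}

Define $L$, $Z$ and $H_0$ as in Section~\ref{strategy}, but with $p=n^{-1/8}$. Let $X$ be feasible for $(\mathrm{P}_{H_0})$ with $w(X)\ge\opt(V)$. Let $R$ be the vertex set of a component containing a bad triple. As before, $R\cap Z=\emptyset$. Apply Claim~\ref{repair} to $X[R]$ and $X[V\setminus R]$, and bound $d(X[S])$ by Claim~\ref{sample} with $\theta=p$. This gives
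\[
\opt(V)\le\opt(R)+\opt(V\setminus R)+\ell^3L/p .
\]
Hence $R$ lies in the set $U=\{v\mid g_Z(v)\le n^{3/8}\ell^{13}\}$, which does not depend on $X$. By Claim~\ref{margin}, $|U|\le n^{15/16}\ell^{22}$. Thus $U$ carries only $o(n^{23/8})$ constraints.

\subsection{Theorem~\ref{planted}}

Let $V_1,\dots,V_h$ be the classes, where $h\le1/\gamma$, and let $P_0$ be the corresponding clique partitioning. Select the triples with label less than $p=\ell^3/n$, so that the feasible solutions are the $p$-clean sets. Put $u_e=w_e$ for $e\in P_0$ and $u_e=-w_e$ otherwise. For a feasible $X\ne P_0$, put $F=X\triangle P_0$. Then $w(P_0)-w(X)=u(F)$, so it suffices to prove $u(F)>0$.

W.h.p.\ (W1) and Claim~\ref{sample} hold, as do the following two statements.
\begin{itemize}
\item Every feasible $X$ has $b(X)\le4\ell|F|/p=4n|F|/\ell^2$. Indeed, there are at most $n^{2f}$ sets $X$ with $|F|=f$, and one that breaks this bound is feasible with probability at most $n^{-4f}$.
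\item For every vertex $y$ and every $i$, we have $\sum_{x\in V_i\setminus\{y\}}u_{xy}\ge\gamma|V_i|/2$. This follows from Hoeffding's bound.
\end{itemize}

\paragraph{Case 1}
Suppose that $|F|\ge n^2/\sqrt\ell$. By Claim~\ref{sample}, some clique partitioning $P$ has $|X\triangle P|\le49n^2/\ell=o(|F|)$. By (W1), $w(P_0)-w(P)\ge\gamma|P\triangle P_0|-6n^{3/2}\ell^{1/2}$. Hence $u(F)\ge(\gamma-o(1))|F|>0$.

\paragraph{Case 2}
Suppose that $|F|<n^2/\sqrt\ell$. By averaging, each $V_i$ contains a vertex $v_i$ that lies in $O(|F|/\ell^2)$ bad triples and whose set $A_i$ of neighbors in $F$ has size $O(|F|/n)$. Put $A=\bigcup_iA_i$. Then $|A|=o(n)$ and $|A|^2=o(|F|)$. Define
\[
F'=\bigcup_{i=1}^h\bigl\{\{x,y\}\mid x\in V_i\setminus A,\ y\in A_i\bigr\}.
\]
The closed neighborhood of $v_i$ in $X$ is $V_i\triangle A_i$. Consider an edge $\{x,y\}$ with $x\in V_i\setminus A$. Unless $\{v_i,x,y\}$ is a bad triple, this edge lies in $X$ exactly when $y\in V_i\triangle A_i$. It then lies in $F$ exactly when $y\in A_i$, that is, exactly when it lies in $F'$. Therefore
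\[
|F\triangle F'|\le|A|^2+\sum_ib_{v_i}=o(|F|).
\]
Moreover, $u(F')\ge\sum_i|A_i|(\gamma|V_i|/2-|A|)\ge\gamma|F'|/4$. Hence $u(F)\ge(\gamma/4-o(1))|F|>0$.

\subsection{Theorem~\ref{phases}}

The upper bound for $\mu>0$ is Theorem~\ref{planted} with one class, and that for $\mu=0$ is Theorem~\ref{main}. For the lower bounds, let $H$ preserve the optimal value.

If $\mu>0$, then w.h.p.\ $E$ is optimal and there are $\Omega(n^2)$ negative edges. Each negative edge $e$ occurs on the right-hand side of a constraint in $H$, since otherwise $E\setminus\{e\}$ would be feasible. Thus $|H|=\Omega(n^2)$.

Now let $\mu\le0$. For some constant $\gamma>0$, w.h.p.\ the set $F$ of edges of weight at least $\gamma$ has size $\Omega(n^2)$. Form a graph on $F$ by joining $\{i,j\}$ and $\{j,k\}$ whenever $[i,j,k]\in H$. By Tur\'an's theorem, it has an independent set of size at least $|F|^2/(|F|+2|H|)$. This set is feasible for $(\mathrm{P}_H)$, so
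\[
|F|+2|H|\ge\gamma|F|^2/\opt(V).
\]
By (W1), $\opt(V)\le\max_{0\le x\le n^2}\bigl(\mu x+3\sqrt{xn\ell}\bigr)$. This is $O(n^{3/2}\ell^{1/2})$ for $\mu=0$ and $O(n\ell)$ for $\mu<0$. Hence $|H|=\Omega(n^{5/2}/\ell^{1/2})$ and $|H|=\Omega(n^3/\ell)$, respectively.

\subsection{Theorem~\ref{worst}}

\subsubsection{Upper bound}

Order the vertices. For $i<j<k$, keep $[j,i,k]$ if $w_{jk}<0$, and keep the other two constraints of the triple if $w_{jk}>0$. Suppose that an optimal solution $X$ has a bad triple, and let $i$ be the first vertex that lies in one. For every bad triple $\{i,j,k\}$, the violated constraint was omitted. Thus $w_{jk}>0$ if $\{j,k\}\notin X$, and $w_{jk}<0$ if $\{j,k\}\in X$. By Observation~\ref{pivot}, pivoting at $i$ gives a feasible solution of larger weight, a contradiction.

\subsubsection{A base instance}

Fix a small $\delta>0$ and a large integer $q$. For each pair $e$ in $\{1,\dots,q\}$, independently draw $y_e$ uniformly from $[1,2]$. Independently set $\bar w_e=-20$ with probability $\delta$, and $\bar w_e=y_e$ otherwise. Call a sequence $(i,j,k,l)$ of distinct vertices \emph{critical} if $\{i,l\}$ is its only negative pair and
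\[
\bar w_{ik}<\bar w_{kl},\qquad\bar w_{jl}<\bar w_{ij}.
\]
In that case, the path with edges $\{i,j\},\{j,k\},\{k,l\}$ is heavier than every clique partitioning of the four vertices. Indeed, a partition joining $i$ and $l$ has negative weight. Every other partition refines one of $ijk|l$, $i|jkl$, $ij|kl$ and $ik|jl$, each of which is lighter than the path.

We show that the following holds with probability tending to $1$ as $q\to\infty$.
\begin{itemize}
\item[($*$)] If $\bar w_{jk}>0$ and $Y$ is a set of at least $\delta q$ common positive neighbors of $j$ and $k$, then $(i,j,k,l)$ is critical for some $i,l\in Y$.
\end{itemize}
Divide $[1,2]^2$ into a $t\times t$ grid, where $t=\lceil8/\delta\rceil$. With probability tending to $1$, for all $j$ and $k$, every cell contains at most $2q/t^2$ of the points $(y_{ij},y_{ik})$. Fix such values $y_e$, a pair $j,k$, and any set $Y$ of at least $\delta q$ other vertices.

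At least $\delta t^2/4\ge2t$ cells each contain $\delta q/(2t^2)$ or more of the points with $i\in Y$. Two of these cells lie on the same one of the $2t-1$ antidiagonals. This gives $\Omega(q^2)$ pairs $i,l\in Y$ with $y_{ij}>y_{lj}$ and $y_{ik}<y_{lk}$. The probability that none of them is negative is $\exp(-\Omega(q^2))$. A union bound over at most $q^22^q$ choices of $j,k,Y$ proves ($*$).

Fix $\bar w$ that satisfies ($*$) and has at most $\delta q^2$ negative pairs. Let $\bar H$ contain $[i,j,k]$ or $[j,k,l]$ for every critical sequence. By ($*$), each positive pair $\{j,k\}$ has fewer than $\delta q$ common positive neighbors $i$ for which both $[i,j,k]$ and $[j,k,i]$ are omitted. Also, at most $\delta q^3$ triples contain a negative pair. So all but $3\delta q^3/2$ triples keep at least two constraints, and
\begin{equation}\label{base}
|\bar H|\ge2\binom q3-3\delta q^3 .
\end{equation}

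\subsubsection{Lower bound}

We now build an instance in which every critical path matters. Its \emph{main vertices} are the triples $(i,x,y)$ with $1\le i\le q$ and $1\le x,y\le N$, and $i$ is called the \emph{type}. We add a hub, row vertices $R_{i,x}$, column vertices $C_{i,y}$, and a selector $s_I$ for each set $I$ of four types. The nonzero weights are as follows.
\begin{itemize}
\item Main vertices of distinct types $i$ and $j$ are joined with weight $\bar w_{ij}$.
\item The vertex $(i,x,y)$ is joined to the hub with weight $3K_1$, and to each of $R_{i,x}$ and $C_{i,y}$ with weight $-2K_1$.
\item The hub is joined to each row and column vertex with weight $K_2$, and to $s_I$ with weight $K_3+c_I$.
\item Weight $-K_4$ is given to any two selectors, any two row vertices of the same type, and any two column vertices of the same type. It is also given to $s_I$ together with any row or column vertex whose type is not in $I$.
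\end{itemize}

A \emph{state} consists of a set $I$ of four types and one row and one column of each type in $I$. It \emph{exposes} the four main vertices at their intersections. We associate the following partition with a state. One cluster contains the hub, $s_I$, the eight chosen row and column vertices, and all unexposed main vertices. The four exposed vertices are partitioned optimally, and all other vertices are singletons. By symmetry, its weight is $K_3+8K_2+c_I+f(I)$, where $f(I)$ does not depend on the chosen rows and columns or on $K_2,K_3,K_4$.

Choose $K_1$ sufficiently large and set $c_I=-f(I)$. Then choose $K_2$, $K_3$ and $K_4$ in this order, each sufficiently large. Consider an optimal partition. By the choice of $K_4$, it joins no pair of weight $-K_4$. By the choice of $K_3$ and $K_2$, the cluster of the hub contains exactly the selector, row and column vertices of one state. Joining this cluster earns a main vertex $3K_1$ or $K_1$ from these vertices and the hub if it is unexposed, and $-K_1$ if it is exposed. So the cluster contains exactly the unexposed main vertices. The remaining selectors, rows and columns have no positive edge except to the hub. Hence the optimal value is $K_3+8K_2$, and the partition of every state is optimal.

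Take any four main vertices whose types form a critical sequence, and consider the state exposing them. Replacing their partition by the path gives a solution of value greater than the optimum that violates exactly two constraints. Any set $H$ preserving the optimal value must contain one of the two. Hence \eqref{base} applies to the restriction of $H$ to any set with one main vertex of each type. Averaging over these sets gives
\[
|H|\ge N^6\Bigl(2\binom q3-3\delta q^3\Bigr).
\]

Given $n$, take $N$ as large as possible and pad the instance with vertices whose edges have weight zero. Then $n=(1+o(1))qN^2$. We obtain $|H|\ge(1/3-3\delta-1/q-o(1))n^3$, and there are at most $(\delta+o(1))n^2$ negative edges. Finally, replace every zero weight by a sufficiently small positive number. The finitely many solutions above still exceed the optimum, so the bound persists. Taking $\delta$ small and $q$ large completes the proof.

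\section{Concluding Remarks}\label{conc}

We have shown that, under (A1) and (A2), all but a polynomially small fraction of the transitivity constraints can be removed without changing the optimal solutions. Unlike the rules of~\cite{MS,KWSY,Suk}, the procedure behind Theorem~\ref{main} selects its constraints by solving integer programs. We bound the size of these programs and make no claim about the time needed to solve them. The bounds are asymptotic, and we have not optimized the logarithmic factors.

Two questions remain open for uniformly random $\pm1$ weights. The first is the true exponent of $\tau(w)$, which lies between $5/2$ and $17/6$. Our upper exponent is the point at which the possible gain $p^{-3}$ meets the scale $\sqrt n$ of the margins. The second is whether an exact set of $o(n^3)$ constraints can be found in polynomial time, as it can in the setting of Theorem~\ref{planted}.

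\end{document}
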